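# A Short Derivation of the Denoising Parameter for Compressed Sensing with Ratio Consensus and Independent Interpolation Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lindberg, Graell i Amat, and Wymeersch gave a rule for choosing the denoising parameter when a sink reconstructs a field from Gaussian projections computed by ratio consensus. Their derivation models the interpolation errors as independent and approximates the consensus weights as equal. Under the same error model, with finite fourth moments, we give a short proof that makes no approximation. It rests on the observation that unfinished consensus multiplies each measurement by a gain, and that these gains average to one. For equal weights, we obtain the original rule with the same constants for every set of queried sensors, together with explicit failure probabilities. For unequal weights, the rule remains valid up to an explicit limit on the number of queried sensors, beyond which we correct one factor. An example shows that some correction is necessary.**

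## I. INTRODUCTION

Compressed sensing (CS) lets a wireless sensor network describe a spatial field to a sink by a few random projections. If the sensors compute the projections by a consensus algorithm, only some of them have to report. The sink then runs basis pursuit denoising (BPDN), which is stable provided that its denoising parameter bounds the perturbation of the received vector.

Earlier work on this perturbation falls into two groups. The first treats a single source of error. Noise added before compression is studied in [3]. Ratio consensus is analyzed in [4], and its asymptotic rate in [5]. The second group treats CS and consensus together, starting from the gossip scheme of [6]. Lindberg, Graell i Amat, and Wymeersch derived a denoising parameter for average consensus in [2], and for interpolation followed by ratio consensus in [1, Theorem 3]. The latter result is our subject.

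The proof in [1] splits the perturbation into two parts and argues that they are uncorrelated. It bounds the consensus part through a finite-population sampling formula, a convergence estimate for quotients, and several moment computations. Along the way, the consensus weights are approximated as equal, and the perturbation as Gaussian.

In this paper, we keep the perturbation in one piece, as the measurement matrix times an independent vector. Under the independent-error model of [1], with finite fourth moments, we obtain (i) a short proof of [1, Theorem 3] in the equal-weight setting in which it was derived, for every set of queried sensors; (ii) by the same proof, a version for arbitrary positive weights, in which at most one factor changes; (iii) an example showing that the unchanged formula is false if nothing is assumed about the weights.

The tools are known. Our gains are the normalized contribution vectors of Kempe, Dobra, and Gehrke [4], averaged over the queried sensors. Gains equal to zero or one are implicit in the erasure analysis of [2]. The spectral estimate is the standard one for reversible Markov chains [7, Ch. 12], and the chi-square law of a Gaussian projection is familiar from dimension reduction [8]. Placing the threshold a few standard deviations above the mean comes from [9].

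*Notation:* Vectors and matrices are set in bold, $\mathbf 1$ is the vector of ones, and $\boldsymbol I_N$ is the identity matrix. A chi-square variable with $M$ degrees of freedom is written $\chi^2_M$. It has mean $M$ and variance $2M$.

## II. SYSTEM MODEL

### A. Network

The $N\ge2$ sensors form a fixed, connected, undirected graph with adjacency matrix $\boldsymbol E$ and degree matrix $\boldsymbol D$. Let $q_i=1+D_{ii}$. Since $2\le q_i\le N$,

$$R\triangleq\frac{\max_i q_i}{\min_i q_i}\le\frac N2. \tag{1}$$

### B. Spatial Interpolation

The field values at $N_G$ prescribed locations form a fixed real vector $\hat{\boldsymbol x}$ with energy $E_X=\|\hat{\boldsymbol x}\|_2^2$. Location $k$ is served by its nearest sensor $j(k)$, which supplies

$$\hat z_k=\hat x_k+m_k.$$

A sensor may serve any number of locations, including none.

We use the error model in which [1, Sec. III-A and App. D] argues. With the graph, the assignment $j(\cdot)$, and $\hat{\boldsymbol x}$ fixed, the errors $m_k$ are independent and satisfy

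$$\mathbb E\{m_k\}=0,\qquad \mathbb E\{m_k^2\}=\phi>0,\qquad \mathbb E\{m_k^4\}\le\tau\phi^2. \tag{2}$$

A finite fourth moment is implicit in [1], which uses the variance of the squared norm of the perturbation. For Gaussian errors, $\tau=3$.

The value of $\phi$ in [1] arises as follows. A sensor at distance $d>0$ has error variance $2\gamma_\infty-2(\gamma_\infty-\gamma_0)e^{-d^2/h_r^2}$, where $\gamma_0$, $\gamma_\infty$, and $h_r$ are the semivariogram parameters. For Poisson sensors of density $\rho$, the squared distance to the nearest one is exponential with rate $\pi\rho$. Averaging gives

$$\phi=2\gamma_\infty-\frac{2(\gamma_\infty-\gamma_0)\pi\rho}{\pi\rho+1/h_r^2}.$$

Our proof works for any $\phi>0$.

## III. COMPRESSED SENSING

The matrix $\boldsymbol A\in\mathbb R^{M\times N_G}$, with columns $\boldsymbol a_k$, has independent $\mathcal N(0,1/M)$ entries and is independent of $\boldsymbol m$. Let $\boldsymbol T$ be a unitary sparsifying transform and $\boldsymbol\theta=\boldsymbol T\hat{\boldsymbol x}$. Given $\hat{\boldsymbol y}=\boldsymbol A\hat{\boldsymbol x}+\boldsymbol e$, BPDN returns a minimizer $\boldsymbol x^\star$ of $\|\boldsymbol T\boldsymbol x\|_1$ subject to $\|\boldsymbol A\boldsymbol x-\hat{\boldsymbol y}\|_2\le\varepsilon$.

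Let $\delta_{2K}$ be the smallest $\delta$ such that $\big|\|\boldsymbol A\boldsymbol T^{-1}\boldsymbol u\|_2^2-1\big|\le\delta$ for all $2K$-sparse unit vectors $\boldsymbol u$. Like [1], we rely on the standard recovery theorem [10] (see [11, Theorem 6.12] for the complex case). It states that if $\delta_{2K}<\sqrt2-1$ and $\|\boldsymbol e\|_2\le\varepsilon$, then

$$\|\boldsymbol x^\star-\hat{\boldsymbol x}\|_2\le\frac{C_0}{\sqrt K}\|\boldsymbol\theta-\boldsymbol\theta_K\|_1+C_1\varepsilon. \tag{3}$$

Here $\boldsymbol\theta_K$ is a best $K$-sparse approximation of $\boldsymbol\theta$, and $C_0,C_1$ depend only on $\delta_{2K}$.

*Goal:* Choose $\varepsilon$ so that $\|\boldsymbol e\|_2\le\varepsilon$ with high probability.

## IV. RATIO CONSENSUS

### A. Operation

The consensus matrix is $\boldsymbol P=(\boldsymbol I_N+\boldsymbol E)(\boldsymbol I_N+\boldsymbol D)^{-1}$. As in [1, App. B], its eigenvalues are ordered by modulus, $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$.

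Sensor $i$ starts with the vector $\boldsymbol\beta_i(0)=\sum_{k:j(k)=i}\hat z_k\boldsymbol a_k$ and the weight $\alpha_i(0)=|\{k:j(k)=i\}|$. Each iteration applies $\boldsymbol P$ to both, so that

$$\boldsymbol\beta_i(I)=\sum_k[\boldsymbol P^I]_{i,j(k)}\,\hat z_k\boldsymbol a_k,\qquad \alpha_i(I)=\sum_k[\boldsymbol P^I]_{i,j(k)}. \tag{4}$$

The number of iterations $I$ is any number for which all $\alpha_i(I)$ are positive. The sink queries a set $\mathcal L$ of $L$ sensors and forms

$$\hat{\boldsymbol y}=\frac{N_G}{L}\sum_{i\in\mathcal L}\frac{\boldsymbol\beta_i(I)}{\alpha_i(I)}. \tag{5}$$

We treat $\mathcal L$ as fixed and arbitrary. A set drawn independently of $\boldsymbol A$ and $\boldsymbol m$, as in [1], is covered by conditioning.

### B. Consensus Gains

In [1, Apps. C and D], every weight $\alpha_i(I)$ is replaced by $N_G/N$. We keep track of the mean square relative error of this step,

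$$\omega^2\triangleq\frac1L\sum_{i\in\mathcal L}\left(\frac{N_G}{N\alpha_i(I)}-1\right)^2. \tag{6}$$

The setting of the derivation in [1] is thus $\omega=0$.

**Lemma 1.** *There are gains $c_k$, not depending on $\boldsymbol A$ or $\hat{\boldsymbol z}$, such that*

$$\hat{\boldsymbol y}=\sum_kc_k\hat z_k\boldsymbol a_k,\qquad \sum_kc_k=N_G,\qquad (c_k-1)^2\le\eta^2\ \text{ for all }k,$$

*where*

$$\eta^2\triangleq\frac4L\,\frac{\max\{N-L,\,2R\omega^2\}}{N-1}\,\lambda_2^{2I}N^3. \tag{7}$$

*Proof:* See Appendix A. ∎

## V. RECONSTRUCTION AT THE SINK

### A. Choice of Denoising Parameter

**Theorem 2.** *Assume the model of Sections II–IV, with independent errors satisfying (2). Let $1\le L\le N$ and $\mu>0$, and choose*

$$\varepsilon^2=\left(\frac{N_G}{M}\phi+\sigma_\Delta^2\right)\left(M+\mu\sqrt{2M}\right),\qquad \sigma_\Delta^2=\eta^2\,\frac{E_X+N_G\phi}{M}. \tag{8}$$

*Then $p=\Pr\{\|\boldsymbol e\|_2>\varepsilon\}$ satisfies*

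$$p\le\frac1{\mu^2}\left(1+\frac{(\tau+3)(M+2)}{N_G}\right) \tag{9}$$

*and, for every $s>0$,*

$$p\le\Pr\left\{\chi^2_M>\frac{M+\mu\sqrt{2M}}{1+s}\right\}+\frac{2(\tau+3)}{N_Gs^2}. \tag{10}$$

*The guarantee (3) holds with probability at least $1-p-\Pr\{\delta_{2K}\ge\sqrt2-1\}$.*

*If $L\le N-2R\omega^2$, and in particular for every $1\le L\le N$ when $\omega=0$, then*

$$\sigma_\Delta^2=\frac4L\left(\frac{N-L}{N-1}\right)\frac{E_X+N_G\phi}{M}\,\lambda_2^{2I}N^3, \tag{11}$$

*and (8) is exactly the parameter of [1, Theorem 3].*

*Proof:* See Appendix B. ∎

### B. Confidence Level

The Gaussian approximation in [1] associates with $\mu$ the nominal failure probability $\Pr\{\chi_M^2>M+\mu\sqrt{2M}\}$. Bound (10) justifies this value in the CS regime $M\ll N_G$.

To see this, fix $\mu$ and $\tau$, let $M\le N_G$, and take $s=(MN_G)^{-1/4}$. The threshold in (10) moves by $O(sM)$, and the $\chi^2_M$ density is $O(M^{-1/2})$ on $[M/2,\infty)$. Hence (10) exceeds the nominal value by $O((M/N_G)^{1/4})$, uniformly in the graph, the field, $I$, and $\mathcal L$.

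## VI. DISCUSSION

### A. Unequal Weights

The original formula (11) tolerates weights that are far from equal. For instance, if $R\le5$ and $\omega\le1/2$, Theorem 2 gives it for all $L\le N-3$. It cannot, however, hold without any condition.

**Proposition 3.** *For each $n\ge1$, there is a connected network with $N=N_G=3n$ and one location per sensor that has the following property. Fix $I\ge1$, $M$, $\mu$, and the law of $\boldsymbol m$. Let $L=N$ and $\hat{\boldsymbol x}=t\mathbf 1$, and compute $\varepsilon$ using (11). Then $\Pr\{\|\boldsymbol e\|_2\le\varepsilon\}\to0$ as $t\to\infty$.*

*Proof:* See Appendix C. ∎

The reason is that ratio consensus preserves the sums of the numerators and of the denominators, but not the mean of the ratios. That mean, whose preservation is used in [1, Lemma 4], is correct when the weights are equal. We do not claim that the limit $N-2R\omega^2$ is optimal.

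### B. Dependent Errors

Independence of the interpolation errors is a modeling assumption inherited from [1]. We do not derive it from the spectrum of the field. Lemma 1 and the first step of Appendix B do not use it. For any errors independent of $\boldsymbol A$, they give

$$\|\boldsymbol e\|_2\le\big(\|\boldsymbol m\|_2+\eta\|\hat{\boldsymbol z}\|_2\big)\sqrt{Z/M},\qquad Z\sim\chi_M^2.$$

## VII. CONCLUSION

For independent interpolation errors with finite fourth moments, the denoising rule of [1] follows from one deterministic lemma and the first two moments of a sum of independent terms. The identity $\sum_kc_k=N_G$ takes the place of the uncorrelatedness argument. The bound on the gains takes the place of both the quotient estimate and the sampling formula. The rule holds unchanged when $L\le N-2R\omega^2$, which includes the whole equal-weight setting. Otherwise, it holds with $N-L$ replaced by $2R\omega^2$.

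## APPENDIX

### A. Proof of Lemma 1

Let $g_i=N_G/(L\alpha_i(I))$ for $i\in\mathcal L$, and $g_i=0$ otherwise. Put $\boldsymbol f=(\boldsymbol P^{\mathsf T})^I\boldsymbol g$ and $c_k=f_{j(k)}$. By (4) and (5),

$$\hat{\boldsymbol y}=\sum_ig_i\boldsymbol\beta_i(I)=\sum_kc_k\hat z_k\boldsymbol a_k,\qquad N_G=\sum_ig_i\alpha_i(I)=\sum_kc_k.$$

The matrix $\boldsymbol P^{\mathsf T}$ fixes $\mathbf 1$. It is self-adjoint for $\langle\boldsymbol u,\boldsymbol v\rangle_q=\sum_iq_iu_iv_i$, because $\langle\boldsymbol u,\boldsymbol P^{\mathsf T}\boldsymbol v\rangle_q=\boldsymbol u^{\mathsf T}(\boldsymbol I_N+\boldsymbol E)\boldsymbol v$. Let $\bar g\mathbf 1$ be the orthogonal projection of $\boldsymbol g$ onto the constant vectors in this inner product. Then

$$\|\boldsymbol f-\bar g\mathbf 1\|_q\le|\lambda_2|^I\|\boldsymbol g-\bar g\mathbf 1\|_q\le|\lambda_2|^I\|\boldsymbol g-\mathbf 1\|_q.$$

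Each gain lies between $\min_if_i$ and $\max_if_i$, and so does their average, which is $1$. Therefore

$$(c_k-1)^2\le\big(\max_if_i-\min_if_i\big)^2\le2\|\boldsymbol f-\bar g\mathbf 1\|_2^2\le2R\lambda_2^{2I}\|\boldsymbol g-\mathbf 1\|_2^2.$$

Let $\boldsymbol g^\circ$ equal $N/L$ on $\mathcal L$ and zero elsewhere. Then $\|\boldsymbol g^\circ-\mathbf 1\|_2^2=N(N-L)/L$, and $\|\boldsymbol g-\boldsymbol g^\circ\|_2^2=N^2\omega^2/L$ by (6). Using $\|\boldsymbol u+\boldsymbol v\|_2^2\le2\|\boldsymbol u\|_2^2+2\|\boldsymbol v\|_2^2$ and then (1),

$$(c_k-1)^2\le\frac{4R\lambda_2^{2I}}{L}\big(N(N-L)+N^2\omega^2\big)\le\frac{2N^2\lambda_2^{2I}}{L}\big(N-L+2R\omega^2\big)\le\eta^2.$$

### B. Proof of Theorem 2

*1) Factorization:* By Lemma 1, $\boldsymbol e=\boldsymbol A\boldsymbol r$, where

$$r_k=c_km_k+b_k,\qquad b_k=(c_k-1)\hat x_k.$$

Write $\boldsymbol r=\|\boldsymbol r\|_2\boldsymbol u$, with $\boldsymbol u$ a unit vector that depends only on $\boldsymbol m$. Given $\boldsymbol m$, the vector $\sqrt M\boldsymbol A\boldsymbol u$ is standard Gaussian. Hence

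$$\|\boldsymbol e\|_2^2=\|\boldsymbol r\|_2^2\,Z/M, \tag{12}$$

where $Z\sim\chi_M^2$ is independent of $\boldsymbol m$.

*2) Mean:* Put $V=N_G\phi+\eta^2(E_X+N_G\phi)$, so that $\varepsilon^2=(V/M)(M+\mu\sqrt{2M})$. Since $\sum_kc_k=N_G$, we have $\sum_kc_k^2=N_G+\sum_k(c_k-1)^2$. Thus

$$\mathbb E\{\|\boldsymbol r\|_2^2\}=\sum_k(c_k^2\phi+b_k^2)=N_G\phi+\sum_k(c_k-1)^2(\phi+\hat x_k^2)\le V. \tag{13}$$

*3) Variance:* By the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$\big(r_k^2-\mathbb E\{r_k^2\}\big)^2=c_k^2\big(c_k(m_k^2-\phi)+2b_km_k\big)^2\le c_k^2(c_k^2\phi+b_k^2)\left(\frac{(m_k^2-\phi)^2}{\phi}+4m_k^2\right).$$

Taking expectations gives $\mathrm{Var}(r_k^2)\le(\tau+3)\,c_k^2\phi\,\mathbb E\{r_k^2\}$. Moreover, $c_k^2\phi\le2(1+\eta^2)\phi\le2V/N_G$. By independence and (13), the centered variable $\xi=(\|\boldsymbol r\|_2^2-\mathbb E\{\|\boldsymbol r\|_2^2\})/V$ therefore satisfies

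$$\mathbb E\{\xi^2\}\le2(\tau+3)/N_G. \tag{14}$$

*4) Tail:* By (13), $\|\boldsymbol r\|_2^2\le V(1+\xi)$. By (12), the event $\|\boldsymbol e\|_2>\varepsilon$ then implies

$$(1+\xi)Z>M+\mu\sqrt{2M}. \tag{15}$$

The left side has mean $M$ and variance $2M+M(M+2)\mathbb E\{\xi^2\}$, so Chebyshev's inequality and (14) give (9). Also, (15) forces $\xi>s$ or $(1+s)Z>M+\mu\sqrt{2M}$. Together with $\Pr\{\xi>s\}\le\mathbb E\{\xi^2\}/s^2$, this gives (10).

The claim about (3) is a union bound, and (11) is read off from (7) and (8).

### C. Proof of Proposition 3

Take three cliques of $n$ sensors, and join every sensor of the middle clique to all sensors of the two outer ones. By symmetry, the weights take one value on the outer cliques and one on the middle clique.

The weight $\alpha_i(I)$ is the sum of the positive numbers $\alpha_l(I-1)/q_l$ over sensor $i$ and its neighbors. It is therefore strictly larger on the middle clique. Consequently, the outer value $u$ and the middle value $v$ of the vector $\boldsymbol g$ of Appendix A differ.

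The matrix $\boldsymbol P^{\mathsf T}$ maps $(u,v)$ to $\big((u+v)/2,\,(2u+v)/3\big)$, which multiplies $u-v$ by $-1/6$. So the gain vector $\boldsymbol c$ is not constant, and $\boldsymbol A(\boldsymbol c-\mathbf 1)\ne\mathbf 0$ almost surely. It follows that, almost surely,

$$\|\boldsymbol e\|_2=\|t\boldsymbol A(\boldsymbol c-\mathbf 1)+\boldsymbol A\,\mathrm{diag}(\boldsymbol c)\,\boldsymbol m\|_2\to\infty\quad\text{as }t\to\infty.$$

On the other hand, (11) vanishes for $L=N$, so $\varepsilon$ does not depend on $t$.
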